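# Breaking Locality Is Fast Only on Spiked Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu et al. [16] showed that block Gauss-Seidel with freshly sampled random coordinates can be arbitrarily faster than with any fixed partition. Their example is the identity plus a rank-one matrix, and later work extended the speedup to matrices with a few large eigenvalues. We ask whether any other kind of matrix is solved quickly, and prove that none is. Suppose that blocks of size $p$ reduce the error by a constant factor every $K$ passes. Then, after a diagonal scaling, the matrix is the identity, plus a positive semi-definite matrix with diagonal $O(K)$, plus an incoherent positive semi-definite matrix of rank $O(Kp)$. Both bounds are sharp, and a converse holds once the block size exceeds the rank by a logarithmic factor. For the accelerated method, the rank is bounded in terms of the momentum parameter $\nu$ alone, even when the blocks are regularized or approximated. We also obtain lower bounds on the number of passes in terms of eigenvalues.

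## 1 Introduction

Block Gauss-Seidel solves a positive definite system $Ax=b$ by repeatedly choosing $p$ of the $n$ coordinates and solving for them exactly. Taking the blocks from a fixed partition is good for the cache. Drawing a new random block at each step gives up this locality, but can reduce the number of iterations by an unbounded factor.

Tu et al. [16] demonstrated this on the matrices $I+\frac{\beta}{n}\mathbf 1\mathbf 1^{\mathsf T}$. The mechanism is now well understood: a random block implicitly removes a few large eigenvalues, provided their eigenvectors are spread over the coordinates [3, 5, 13]. These results are sufficient conditions. Coordinate sampling is not rotation invariant, so it might also exploit sparsity, clusters of nearly dependent coordinates, or hierarchical structure. This leads to our question: *is a low-rank spike the only reason that random coordinates can be fast?*

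Our first contribution is to show that it is. If the method needs $K$ passes over the matrix per constant factor of accuracy, then $A$ is the sum of two matrices. Single-coordinate Gauss-Seidel solves the first in $O(K)$ passes. The second is positive semi-definite, incoherent, and of rank $O((K-1)p)$. The theorem makes no assumption on $A$, and it is informative until $K$ reaches order $n/p$.

We then turn to acceleration. The accelerated rate of [16] involves a parameter $\nu\ge n/p$, which was observed there to be close to $n/p$ on many examples. We show that the excess of $\nu$ over $n/p$ bounds the rank of the spike. It follows that, among all block preconditioners with $\nu=O(n/p)$, adding a fixed diagonal matrix to each block is optimal, up to a logarithmic factor in the block size.

Finally, we derive lower bounds from the eigenvalues alone. They rule out the separation of [16] for sparse matrices, unless random coordinates are slow as well. They also show that the known rates under eigenvalue decay $j^{-\alpha}$, $1<\alpha<2$, are tight up to a logarithm on every circulant matrix.

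The main tool is that the expected inverse of a random block is nearly diagonal whenever $\nu$ is small.

## 2 Background

Throughout, $A$ is an $n\times n$ positive definite matrix, $J$ is a uniformly random $p$-subset of $[n]$, and $\rho=p/n$. Let $S_J$ be the column selector for $J$. For a positive definite $M$, write
$$M_J=S_J^{\mathsf T}MS_J,\qquad \mathcal H(M,J)=S_JM_J^{-1}S_J^{\mathsf T}.$$

### 2.1 Existing rates for random coordinate sampling

With independent blocks $J_t$, the iteration is $x_{t+1}=x_t-\mathcal H(A,J_t)(Ax_t-b)$. Put
$$G_p=\mathbb E[\mathcal H(A,J)],\qquad \mu_{\rm rand}=\lambda_{\min}(A^{1/2}G_pA^{1/2}),\qquad K_p=\rho/\mu_{\rm rand}.$$
The expected relative error in the $A$-norm is at most $(1-\mu_{\rm rand})^{t/2}$ [6]. For some starting point it is at least $(1-\mu_{\rm rand})^t$ [16, Proposition 3.3]. One pass over $A$ takes $n/p$ iterations, so $K_p$ is, up to constants, the number of passes per constant factor of accuracy.

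A trace bound, together with the bound of Qu et al. quoted in [16, (5)], gives
$$1\le K_p\le K_1=1/\lambda_{\min}\big(\operatorname{diag}(A)^{-1}A\big).\tag{1}$$

### 2.2 Accelerated rates

Call a random matrix $H\succeq0$ a *block solver* if it vanishes outside $J\times J$, satisfies $HAH\preceq H$, and has $G=\mathbb E[H]\succ0$. The exact solver $\mathcal H(A,J)$ is an example. So is the inverse of any upper bound on $A_J$, which covers regularized and approximated blocks.

Let $\mu=\lambda_{\min}(A^{1/2}GA^{1/2})$, and let $\nu$ be the smallest number such that
$$\mathbb E[HG^{-1}H]\preceq\nu G.$$
The inequality $HAH\preceq H$ is the descent condition of [16, Theorem 3.4]. That theorem gives a momentum method that converges in $O(\sqrt{\nu/\mu}\,\log(1/\varepsilon))$ iterations. We denote the corresponding number of passes by
$$K_{\rm acc}=\rho\sqrt{\nu/\mu}.$$
Every block solver satisfies
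$$\mu\le\mu_{\rm rand},\qquad 1/\rho\le\nu\le1/\mu,\qquad K_{\rm acc}\ge\sqrt{K_p}\ge1.\tag{2}$$
For the exact solver, [16, Lemma 3.8] gives $\rho\nu\le\max_J\big(\max_{i\in J}A_{ii}\big)/\lambda_{\min}(A_J)$.

## 3 Results

This section states the results, and the appendix contains the proofs. Constants are not optimized.

### 3.1 The matrices on which random coordinates are fast

Let $P_L$ denote the orthogonal projector onto the range of $L$.

**Definition 3.1.** For real $k\ge0$ and $\kappa\ge1$, the matrix $A$ is *$(k,\kappa)$-spiked* if there are a positive diagonal $D$ and matrices $R,L\succeq0$ with $RL=0$ such that
$$D^{-1/2}AD^{-1/2}=I+R+L,\qquad R_{ii}\le\kappa-1,\qquad (P_L)_{ii}\le k/n\quad\text{for all }i.$$

The spike $L$ may be arbitrarily large. Its rank is at most $k$, and no coordinate carries more than a $k/n$ share of leverage. The remainder $I+R$ has $K_1\le\kappa$. In particular, $A$ is $(0,\kappa)$-spiked exactly when $K_1\le\kappa$. The example of [16] is $(1,1)$-spiked.

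Our main result says that fast convergence forces this structure.

**Theorem 3.2.** *Let $2\le p\le n/4$. Every positive definite $A$ is*
$$\big(48(K_p-1)p,\ 24K_p\big)\text{-spiked}.$$

For the example of [16], one has $(K_p-1)p\le2$ as $\beta\to\infty$. Thus the theorem detects, from the rate alone, that the spike has bounded rank.

The converse is a version of known results [3, 5, 13], adapted to Definition 3.1.

**Theorem 3.3.** *Let $A$ be $(k,\kappa)$-spiked with scaling $D$ and $k\ge1$. Suppose $150k\log(48k)\le p\le n$. Then $H=\mathcal H(A+\kappa D,J)$ is a block solver with*
$$\mu\ge\frac{\rho}{24\kappa},\qquad \nu\le\frac{22}{\rho}.$$
*In particular, $K_p\le24\kappa$ and $K_{\rm acc}\le23\sqrt\kappa$.*

The two theorems give a characterization. A family of matrices with $n\to\infty$ is solved in $O(1)$ passes by blocks of size $O(1)$ **if and only if** it is $(O(1),O(1))$-spiked. The same holds with $\operatorname{polylog}(n)$, or with $n^{o(1)}$, in place of every $O(1)$.

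The next proposition shows that the rank, the conditioning and the logarithm all have the right order.

**Proposition 3.4.** *Let $2\le p\le n/4$. Split $[n]$ into $k$ groups of equal size $m\ge2$, let $\Pi$ be the projector that averages within groups, and let $\beta>0$.*

1. *The matrix $I+\beta\Pi$ has $K_p\le1+8k/p$. If it is $(k',\kappa)$-spiked with $k'<k$, then $\kappa\ge\beta/n$.*
2. *For $0<\delta<1$, the matrix $I-\frac{1-\delta}{n}\mathbf 1\mathbf 1^{\mathsf T}$ has $K_p\le1/\delta$. If it is $(n/2,\kappa)$-spiked, then $\kappa\ge1/(4\delta)$.*
3. *The matrix $I+\beta(\Pi-\frac1n\mathbf 1\mathbf 1^{\mathsf T})$ is $(k,1)$-spiked. If $k\ge4$ and $p\le\frac18k\log k$, then $\mu_{\rm rand}\le e^{-\sqrt k}+k/\beta$.*

The matrices in parts 1 and 3 are both $(k,1)$-spiked, and they differ by rank one. Take $n=k^2$ and $p=k$, with $k$ large and $\beta\to\infty$. The first has $K_p\le9$, while the second has $K_p\ge e^{\Omega(\sqrt k)}$. So the parameters $(k,\kappa)$ do not determine the rate for block sizes between the ranges of the two theorems.

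Theorem 3.2 has no analogue for a fixed partition. Every matrix that is block diagonal for that partition attains the optimal rate $p/n$, whatever its blocks are.

### 3.2 What the acceleration parameter measures

The rank of the spike is in fact governed by $\nu$.

**Theorem 3.5.** *Let $2\le p\le n/2$. If $A$ has a block solver with parameters $\mu$ and $\nu$, then $A$ is*
$$\big(8(\rho\nu-1)p,\ 12K_{\rm acc}^2\big)\text{-spiked},$$
*with $D$ proportional to $\operatorname{diag}(G)^{-1}$.*

For the exact solver, $D_{ii}$ is proportional to the harmonic mean of the pivot at $i$ after eliminating $p-1$ other random coordinates. Parts 1 and 2 of Proposition 3.4 show that both parameters are again sharp, because $\rho\nu\le K_p$ in part 1 and $\rho\nu\le4/3$ in part 2.

The proof rests on the following lemma.

**Lemma 3.6.** *Let $2\le p<n$. Every block solver satisfies, for all $i$,*
$$G\preceq\frac{n}{n-1}\cdot\frac{p}{n-p}\,(\nu-1)\operatorname{diag}(G),\tag{3}$$
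$$\sum_{j\ne i}\frac{G_{ij}^2}{G_{ii}G_{jj}}\le\frac{p}{n-p}\,(\rho\nu-1),\tag{4}$$
$$(GAG)_{ii}\le\rho\,G_{ii}.\tag{5}$$

After scaling, (4) says that the $i$-th column of $G$ is close to $e_i$, and (5) says that this column has small energy. Hence no $e_i$ has a large component in the span of the leading eigenvectors. Inequality (3) controls the bottom of the spectrum.

We note three consequences.

**A gain from blocks requires $\nu>n/p$.** If $\nu<\frac np(1+\frac1{8p})$, the spike has rank zero, so $K_1\le12K_{\rm acc}^2$. The accelerated single-coordinate method takes $\sqrt{K_1}$ passes, so it is then as fast up to a constant.

**Diagonal regularization is optimal.** Take any block solver with $\nu=O(n/p)$. By Theorems 3.5 and 3.3, a solver $\mathcal H(A+\kappa D,J)$ with block size $O(p\log p)$ needs at most a constant times as many passes, provided this size is at most $n$.

**A square-root speedup needs no conditioning assumption.** Suppose the non-accelerated method takes $K$ passes. By Theorems 3.2 and 3.3, regularized blocks of size $O(Kp\log(Kp))$ give $K_{\rm acc}=O(\sqrt K)$, provided this size is at most $n$. This holds however ill-conditioned the sub-blocks of $A$ are.

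### 3.3 Specializing to bounds in terms of eigenvalues

Theorem 3.2 gives a reverse of (1) that involves only the extreme eigenvalues.

**Corollary 3.7.** *Let $A$ have unit diagonal and let $2\le p\le n/4$. Then*
$$\rho\,\lambda_{\min}(A)\le\mu_{\rm rand}\le\max\big\{48\rho\,\lambda_{\min}(A),\ 96\rho^2\lambda_{\max}(A)\big\}.$$

Suppose $A$ also has at most $d$ nonzeros per row. Then $\lambda_{\max}(A)\le d$, and every fixed partition has rate $\mu_{\rm part}\ge\rho\lambda_{\min}(A)/d$ [16, (4)]. So $\mu_{\rm rand}\le48d\,\mu_{\rm part}$ unless $K_p\ge n/(96pd)$.

More can be said when all coordinates look alike. Call $A$ *homogeneous* if each of its spectral projectors has constant diagonal. Circulant matrices are homogeneous, as is any matrix invariant under a transitive permutation group. For eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define the tail condition number
$$\bar\kappa_k=\max\Big\{1,\ \frac1{n\lambda_n}\sum_{j>k}\lambda_j\Big\}.$$
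Up to normalization, this is the quantity in the upper bounds of [3, 5, 11].

**Theorem 3.8.** *Let $A$ be homogeneous and let $2\le p\le n/4$. Then*
$$\frac1{K_p}\le342\sum_{j\ge0}\frac{2^{-j}}{\bar\kappa_{2^jp}}.$$
*Moreover, $K_p\le72\bar\kappa_k$ for every integer $k\ge1$ with $p\ge300k\log(96k)$.*

**Illustrative example.** Let $A$ be homogeneous with $\lambda_j\asymp j^{-\alpha}$, where $1<\alpha<2$. Then $\bar\kappa_k\asymp\max\{1,(n/k)^{\alpha-1}\}$, and the series is bounded by a multiple of its first term. Using (1) for small $p$, we get
$$(n/p)^{\alpha-1}\lesssim K_p\lesssim\big((n/p)\log p\big)^{\alpha-1}.$$
By (2), every block solver has $K_{\rm acc}\gtrsim(n/p)^{(\alpha-1)/2}$. The solver of Theorem 3.3 attains this up to the logarithm. On each such matrix, the spectrum therefore determines both rates.

## 4 Related Work

The closest work falls into two groups: (a) rates for sketch-and-project methods, and (b) arguments that derive low rank from local dependencies.

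Gower and Richtárik [6] expressed the rate through an expected projection. Tu et al. [16] introduced $\nu$ and proved the separation from fixed partitions. Rates that improve with spectral decay were obtained for determinantal sampling in [12, 14]. Dereziński and Yang [5] transferred them to uniform sampling after a randomized Hadamard transform. Accelerated versions appear in [2, 3, 13].

In particular, Dereziński, Needell, Rebrova and Yang [3] use regularized blocks to obtain $\nu=\tilde O(n/p)$. Theorem 3.3 borrows that idea. Its proof also conditions on part of the block, in the spirit of the subspace-constrained method of Lok and Rebrova [11].

Less is known in the opposite direction. Dereziński and Rebrova [4] give two-sided estimates of the expected projection for sub-Gaussian and related sketches whose size is below the stable rank. Exact formulas exist for determinantal sampling [12, 14]. In those settings the rate is essentially a function of the spectrum, which fails for uniform coordinates. Oracle lower bounds, such as that of Lee and Sidford [10], concern specially constructed instances. For uniform blocks on an arbitrary matrix, the limits we know of are $\mu\le p/n$ and $\nu\ge n/p$ [6, 16]. We know of no earlier result that deduces the structure of $A$ from $\mu$ and $\nu$.

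For exact linear dependencies, local recoverability is known to force low dimension. This is the principle behind the bound of Katz and Trevisan [9] for locally decodable codes and the design-matrix bounds of Barak et al. [1]. The latter also passes through a nearly diagonal matrix. The link between nearly diagonal inverses and factor models goes back to Guttman [7]. Theorem 3.5 can be read as a quantitative statement of this kind, in which the scaling must also be found. Lemma A.1 below is a covariance inequality of Cramér–Rao type.

## 5 Conclusion

Random coordinate blocks converge in few passes only on matrices that are an incoherent low-rank perturbation of an easy matrix. The parameter $\nu$ bounds the rank of the perturbation, and the accelerated pass count bounds the conditioning of what remains.

Our results concern the iterations of Section 2. They do not limit Krylov methods, which can also exploit clustered eigenvalues. The scaling $D$ is given by an explicit expectation, but we have not analyzed the cost of estimating it or tested it numerically. It also remains to extend the multiscale bound of Theorem 3.8 to inhomogeneous matrices, and to find an analogue of Theorem 3.2 for overdetermined block Kaczmarz.

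## References

[1] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[2] M. Dereziński, D. LeJeune, D. Needell, and E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv:2405.05818.

[3] M. Dereziński, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.

[4] M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[5] M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024.

[6] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.

[7] L. Guttman. Image theory for the structure of quantitative variates. *Psychometrika*, 1953.

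[8] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[9] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[10] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.

[11] J. Lok and E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394.

[12] M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[13] P. Rathore, Z. Frangella, J. Yang, M. Dereziński, and M. Udell. Have ASkotch: A neat solution for large-scale kernel ridge regression. arXiv:2407.10070.

[14] A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM J. Optim.*, 2020.

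[15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[16] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss-Seidel. *ICML*, 2017. arXiv:1701.03863.

## A.1 Preliminaries

**Notation.** We write $\|x\|_M^2=x^{\mathsf T}Mx$, and $\|\cdot\|$ for the Euclidean and operator norms. Eigenvalues are listed in decreasing order. For a positive diagonal $D$, replacing $(A,H)$ by $(D^{-1/2}AD^{-1/2},\,D^{1/2}HD^{1/2})$ preserves block solvers, $\mu$ and $\nu$.

**Proof of (2).** Let $X=A_J^{1/2}H_JA_J^{1/2}$. The condition $HAH\preceq H$ gives $X^2\preceq X$, so $X\preceq I$. Hence $H\preceq\mathcal H(A,J)$ and $\mu\le\mu_{\rm rand}$. The definition of $\mu$ gives
$$\mu G^{-1}\preceq A,\tag{6}$$
so $\mathbb E[HG^{-1}H]\preceq G/\mu$ and $\nu\le1/\mu$.

Since $He_i=0$ unless $i\in J$, we have
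$$\mathbb E[He_i\mid i\in J]=\frac{Ge_i}{\rho},\qquad \mathbb E\Big[\big\|He_i-\tfrac1\rho Ge_i\big\|_{G^{-1}}^2\,\Big|\,i\in J\Big]\le\frac{\nu G_{ii}}{\rho}-\frac{G_{ii}}{\rho^2}.\tag{7}$$
The variance is nonnegative, so $\rho\nu\ge1$. Finally, $K_{\rm acc}^2=(\rho\nu)(\rho/\mu)\ge K_p$. ∎

**Two facts about spiked matrices.** Let $B=I+R+L$ be as in Definition 3.1. Since $RP_L=0$, the projector $P_L$ commutes with $B$, and
$$\|(I-P_L)e_i\|_B^2=1-(P_L)_{ii}+R_{ii}\le\kappa,\qquad\|P_Le_i\|^2\le k/n.\tag{8}$$
Also, $A$ is $D^{1/2}(I+R)D^{1/2}$ plus a matrix of rank at most $k$. Weyl's inequality therefore gives
$$D\preceq A,\qquad\sum_{j>k}\lambda_j(A)\le\kappa\operatorname{Tr}D.\tag{9}$$

## A.2 Proofs for Necessity Results (Sections 3.1 and 3.2)

We first show that a vector supported on a random block cannot have a large mean unless it has a large variance.

**Lemma A.1.** *Let $\Omega\subseteq[n]$ have size $N$, and let $Q$ be a uniformly random $r$-subset of $\Omega$, where $1\le r<N$. Let $h\in\mathbb R^n$ be a square-integrable random vector with $h_j=0$ for $j\in\Omega\setminus Q$. For every $M\succ0$,*
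$$\sum_{j\in\Omega}\frac{(\mathbb Eh_j)^2}{M_{jj}}\le c(N,r)\,\mathbb E\|h-\mathbb Eh\|_{M^{-1}}^2,\qquad c(N,r)=\frac{rN}{(N-1)(N-r)}.$$

*Proof.* Let $s$ be the left side. Put $x_j=\mathbb Eh_j/M_{jj}$ on $\Omega$ and $x_j=0$ elsewhere. Then $s=x^{\mathsf T}\mathbb Eh=\sum_jM_{jj}x_j^2$.

Let $\xi$ be the indicator vector of $Q$, and put $z_j=(\xi_j-r/N)x_j$. We have $\mathbb Ez=0$, and $\xi_jh_j=h_j$ on $\Omega$. Hence
$$\mathbb E[z^{\mathsf T}(h-\mathbb Eh)]=(1-r/N)\,s.$$
On $\Omega$, the covariance matrix of $\xi$ is $\frac{r(N-r)}{N(N-1)}(I-\frac1N\mathbf 1\mathbf 1^{\mathsf T})$. Therefore
$$\mathbb E\|z\|_M^2=\frac{r(N-r)}{N(N-1)}\Big(s-\frac{\|x\|_M^2}{N}\Big)\le\frac{r(N-r)}{N(N-1)}\,s.$$
By Cauchy–Schwarz, $(1-r/N)^2s^2\le\mathbb E\|z\|_M^2\cdot\mathbb E\|h-\mathbb Eh\|_{M^{-1}}^2$. Rearranging gives the claim. ∎

We also use the following implication for positive definite $X$ and $\Delta$:
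$$X\Delta^{-1}X\preceq cX\ \Longrightarrow\ \Delta^{-1}\preceq cX^{-1}\ \Longrightarrow\ X\preceq c\Delta.\tag{10}$$

### A.2.1 Proof of Lemma 3.6

Write $\Delta=\operatorname{diag}(G)$.

For (3), fix $x$ and apply Lemma A.1 with $\Omega=[n]$, $h=Hx$ and $M=G$. The mean is $Gx$, and the variance is at most $(\nu-1)x^{\mathsf T}Gx$. So $G\Delta^{-1}G\preceq c(n,p)(\nu-1)G$, and (10) gives (3).

For (4), condition on $i\in J$. Then $J\setminus\{i\}$ is a uniform $(p-1)$-subset of $\Omega=[n]\setminus\{i\}$. Apply Lemma A.1 with $h=He_i$ and $M=G$. By (7),
$$\sum_{j\ne i}\frac{G_{ij}^2}{\rho^2G_{jj}}\le c(n-1,p-1)\,\frac{(\rho\nu-1)G_{ii}}{\rho^2}.$$
Since $p\le n-1$, we have $c(n-1,p-1)=\frac{(p-1)(n-1)}{(n-2)(n-p)}\le\frac p{n-p}$. This proves (4).

For (5), Jensen's inequality and (7) give
$$\|Ge_i\|_A^2\le\rho^2\,\mathbb E\big[\|He_i\|_A^2\mid i\in J\big]=\rho\,\mathbb E[(HAH)_{ii}]\le\rho G_{ii}.\qquad∎$$

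### A.2.2 Extracting the spike

**Lemma A.2.** *Consider a block solver with $2\le p\le n/2$. Put $D_0=\rho\operatorname{diag}(G)^{-1}$, and suppose that $D_0\preceq\omega A$. Then $A$ is $(8(\rho\nu-1)p,\ 4\omega+1)$-spiked with $D=D_0/\omega$.*

*Proof.* Let $\Delta=\operatorname{diag}(G)$, and define
$$B=D_0^{-1/2}AD_0^{-1/2},\qquad u_i=\Delta^{-1/2}G\Delta^{-1/2}e_i,\qquad\eta=2\rho(\rho\nu-1).$$
The $i$-th entry of $u_i$ is $1$. So (4) and (5) give
$$\|e_i-u_i\|^2\le\eta,\qquad\|u_i\|_B^2=\frac{(GAG)_{ii}}{\rho G_{ii}}\le1.$$

Suppose $\eta>0$, and let $P$ be the spectral projector of $B$ for the eigenvalues above $1/\eta$. Then $P\preceq\eta B$. Also, $B(I-P)$ is bounded above by both $B$ and $\eta^{-1}I$. The triangle inequality gives
$$\|Pe_i\|\le\sqrt\eta\,\|u_i\|_B+\|e_i-u_i\|\le2\sqrt\eta,$$
$$\|(I-P)e_i\|_B\le\|u_i\|_B+\eta^{-1/2}\|e_i-u_i\|\le2.$$
If $\eta=0$, then $u_i=e_i$, and both final bounds hold with $P=0$.

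By hypothesis, $D^{-1/2}AD^{-1/2}=\omega B\succeq I$. Set
$$R=(\omega B-I)(I-P),\qquad L=(\omega B-I)P.$$
Then $R,L\succeq0$, $RL=0$, and $\omega B=I+R+L$. Moreover, $R_{ii}\le4\omega$ and $(P_L)_{ii}\le P_{ii}\le4\eta=8(\rho\nu-1)p/n$. ∎

### A.2.3 Proof of Theorem 3.5

Since $n\ge4$ and $p\le n/2$, inequality (3) gives $G\preceq\frac83\rho\nu\operatorname{diag}(G)$. Inverting and using (6),
$$D_0\preceq\tfrac83\rho^2\nu\,G^{-1}\preceq\tfrac83K_{\rm acc}^2\,A.$$
Apply Lemma A.2 with $\omega=\frac83K_{\rm acc}^2$. By (2), $4\omega+1\le12K_{\rm acc}^2$. ∎

### A.2.4 Proof of Theorem 3.2

Theorem 3.5 alone would give conditioning $O(K_p^2)$. To remove the square, we compare two block sizes.

**Lemma A.3.** *If $2\le p\le n/2$, then $G_p\preceq\frac43\operatorname{diag}(G_{2p})$.*

*Proof.* Draw a uniform $2p$-set $Z$, and then a uniform $p$-subset $J$ of $Z$. Condition on $Z$ and work in $\mathbb R^Z$. The matrix $X=\mathbb E[\mathcal H(A_Z,J)\mid Z]$ is positive definite.

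Fix $x$ and apply Lemma A.1 with $h=\mathcal H(A_Z,J)x$ and $M=A_Z^{-1}$. Here $\mathbb E\|h\|_{A_Z}^2=x^{\mathsf T}Xx$, and $c(2p,p)=\frac{2p}{2p-1}\le\frac43$. By (10), $X\preceq\frac43\operatorname{diag}(A_Z^{-1})$. Pad both sides with zeros and average over $Z$. ∎

Now write $K=K_p$. Suppose first that $K\le2$. By (2), the exact solver has $\rho\nu\le K$ and $K_{\rm acc}^2\le K^2\le2K$. Theorem 3.5 then gives the claim.

Suppose instead that $K>2$. We apply Lemma A.2 to the exact solver with block size $2p\le n/2$. Let $\mu'$ and $\nu'$ be its parameters.

The matrix $A^{1/2}\mathcal H(A,J)A^{1/2}$ is the projector onto the range of $A^{1/2}S_J$, which grows with $J$. Hence $\mu'\ge\mu_{\rm rand}$, and (2) gives $2\rho\nu'\le2K$. By Lemma A.3 and (6),
$$D_0=2\rho\operatorname{diag}(G_{2p})^{-1}\preceq\tfrac83\rho\,G_p^{-1}\preceq\tfrac83K\,A.$$
So $A$ is $(16(2K-1)p,\ \frac{32}3K+1)$-spiked. Since $2K-1\le3(K-1)$, the theorem follows. ∎

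## A.3 Proof of the Converse (Theorem 3.3)

We use the intrinsic-dimension Bernstein inequality [15, Theorem 7.7.1]. Let $X_i$ be independent symmetric random matrices with $\mathbb EX_i=0$, $\lambda_{\max}(X_i)\le a$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+a/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+at/3}\Big).$$

By scaling, assume $D=I$. Put $\tilde A=A+\kappa I$ and $H=\mathcal H(\tilde A,J)$. Then $HAH\preceq H\tilde AH=H$.

**Step 1: ridge leverage scores.** Let $\lambda=\kappa n/k$ and $\Sigma=(A^{-1}+\lambda^{-1}I)^{-1}$. Then
$$\Sigma_{ii}=\min_y\ \|e_i-y\|_A^2+\lambda\|y\|^2\le2\kappa,$$
by taking $y=P_Le_i$ and using (8). The vectors $v_i=\lambda^{-1/2}\Sigma^{1/2}e_i$ therefore satisfy $\|v_i\|^2\le2k/n$. Also, $T=\sum_iv_iv_i^{\mathsf T}=\Sigma/\lambda\preceq I$, and $\operatorname{Tr}T\le2k$.

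**Step 2: part of the block makes all pivots small.** Let $W$ contain each index independently with probability $\delta=\rho/8$. Put
$$X_i=(1-\mathbf 1\{i\in W\}/\delta)\,v_iv_i^{\mathsf T},\qquad a=16k/p<0.03.$$
Then $\lambda_{\max}(X_i)\le a$ and $\sum_i\mathbb EX_i^2\preceq aT$. Let $T'$ be $T$ with its top eigenvalue raised to $1$, and take $V=aT'$. Thus $\|V\|=a$ and $\operatorname{Tr}V/\|V\|\le2k+1\le3k$.

With $t=1/2$, the Bernstein bound is at most $12k\exp(-3p/(448k))\le1/4$. Markov's inequality gives $\mathbb P(|W|>p/2)\le1/4$. So with probability at least $1/2$, we have both $|W|\le p/2$ and $\sum_iX_i\preceq\frac12I$. Call such a $W$ *good*.

The inequality $\sum_iX_i\preceq\frac12I$ is equivalent to
$$A^{-1}+(\delta\lambda)^{-1}S_WS_W^{\mathsf T}\succeq\tfrac12\Sigma^{-1}.$$
Since $\delta\lambda=\kappa p/(8k)\ge\kappa$, a good $W$ satisfies
$$\Sigma':=(A^{-1}+\kappa^{-1}S_WS_W^{\mathsf T})^{-1}\preceq2\Sigma.$$
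Let $C$ be the Schur complement of $\tilde A_W$ in $\tilde A$. By the Woodbury formula, $C=\kappa I+\Sigma'_{W^c}$. Hence $C_{ii}\le5\kappa$ for all $i\notin W$.

**Step 3: the rest of the block.** If $|W|\le p$, let $J=W\cup Q$, where $Q$ is a uniform subset of $W^c$ of size $p-|W|$. Otherwise draw $J$ afresh. The law of $J$ is permutation invariant, so $J$ is uniform.

Fix a good $W$, and let $\rho'=|Q|/|W^c|\ge\rho/2$. For $z\in\mathbb R^{W^c}$, put $y=S_QS_Q^{\mathsf T}z/\rho'$. Then $\mathbb Ey=z$. With $\gamma=\frac{|Q|-1}{|W^c|-1}\le\rho'$,
$$\mathbb E\|y\|_C^2=\frac1{\rho'}\,z^{\mathsf T}\big(\gamma C+(1-\gamma)\operatorname{diag}C\big)z\le z^{\mathsf T}(C+sI)z,\qquad s=\frac{10\kappa}{\rho}.$$
Since $y$ is supported on $Q$, we have $x^{\mathsf T}\mathcal H(C,Q)x\ge2x^{\mathsf T}y-\|y\|_C^2$ for every $x$. Taking expectations and maximizing over $z$ gives $\mathbb E[\mathcal H(C,Q)]\succeq(C+sI)^{-1}$.

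Let $F=(I-\mathcal H(\tilde A,W)\tilde A)S_{W^c}$. Block inversion gives
$$H=\mathcal H(\tilde A,W)+F\,\mathcal H(C,Q)F^{\mathsf T},$$
$$(\tilde A+sS_{W^c}S_{W^c}^{\mathsf T})^{-1}=\mathcal H(\tilde A,W)+F(C+sI)^{-1}F^{\mathsf T}.$$
So $\mathbb E[H\mid W]\succeq(\tilde A+sI)^{-1}$ for every good $W$. Hence $G\succeq\frac12(\tilde A+sI)^{-1}\succ0$, and
$$G^{-1}\preceq2A+\frac{22\kappa}{\rho}I.$$

Since $A\succeq I$, the right side is at most $(24\kappa/\rho)A$. This gives $\mu\ge\rho/(24\kappa)$. The right side is also at most $(22/\rho)\tilde A$. This gives $HG^{-1}H\preceq(22/\rho)H$, so $\nu\le22/\rho$. The bound on $K_p$ follows from (2), and $K_{\rm acc}^2\le22\cdot24\,\kappa\le23^2\kappa$. ∎

## A.4 Proof of Sharpness (Proposition 3.4)

**Part 1.** The matrix $A^{1/2}G_pA^{1/2}$ is block diagonal over the groups. By symmetry, each block is scalar on the constant vectors and scalar on their orthogonal complement.

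Fix a group, and let $X$ be the number of its elements in $J$. On these elements, the exact solver equals
$$I-\frac{\beta/m}{1+\beta X/m}\mathbf 1\mathbf 1^{\mathsf T}.$$
The eigenvalue on the constant vectors is therefore
$$\mathbb E\Big[\frac{(1+\beta)X/m}{1+\beta X/m}\Big]\ge\mathbb E[X/m]=\rho.$$

When $X\ge1$, the solver dominates the projector $I-\mathbf 1\mathbf 1^{\mathsf T}/X$, whose range is orthogonal to the constants. Taking traces shows that the other eigenvalue is at least
$$\frac{\mathbb E(X-1)_+}{m-1}=\frac{m\rho}{m-1}\,\mathbb E\Big[\frac Y{1+Y}\Big].$$
Here $Y$ is distributed as $X-1$, conditioned on a given element of the group lying in $J$.

The mean of $Y$ is $y=\frac{(m-1)(p-1)}{n-1}\ge\frac p{4k}$, and $\mathbb E[Y(Y-1)]\le y^2$. By Cauchy–Schwarz,
$$\mathbb E\Big[\frac Y{1+Y}\Big]\ge\frac{y^2}{\mathbb E[Y(1+Y)]}\ge\frac y{y+2}.$$
So $K_p\le1+2/y\le1+8k/p$.

Now suppose $A$ is $(k',\kappa)$-spiked with $k'<k$. Taking the trace of $D\preceq A$ against $I-\Pi$ gives $(1-\frac1m)\operatorname{Tr}D\le n-k$. Thus $\operatorname{Tr}D\le n$. By (9), $1+\beta=\lambda_k(A)\le\kappa n$.

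**Part 2.** The diagonal entries are at most $1$, and $\lambda_{\min}(A)=\delta$. So (1) gives $K_p\le1/\delta$. If $D\preceq A$, then $\operatorname{Tr}D=\mathbf 1^{\mathsf T}D\mathbf 1\le\delta n$. By (9), $n/4\le n/2-1\le\kappa\delta n$.

**Part 3.** For the first claim, take $D=I$ and $R=0$. Then $(P_L)_{ii}=(k-1)/n$.

The vector $v=\mathbf 1/\sqrt n$ satisfies $Av=v$. Hence $\mu_{\rm rand}\le\mathbb E[v^{\mathsf T}\mathcal H(A,J)v]$, where
$$v^{\mathsf T}\mathcal H(A,J)v=\max_{0\ne y,\ \operatorname{supp}y\subseteq J}\frac{(v^{\mathsf T}y)^2}{\|y\|_A^2}\le1.$$
Suppose $J$ misses a group. Let $s_1,\dots,s_k$ be the group sums of $y$, with mean $\bar s$. One of these sums is zero, so
$$\|y\|_A^2\ge\frac\beta m\sum_l(s_l-\bar s)^2\ge\frac{\beta\bar s^2}m,\qquad(v^{\mathsf T}y)^2=\frac{k\bar s^2}m.$$
The maximum is then at most $k/\beta$.

A given group is missed with probability at least $(1-2/k)^p\ge e^{-4p/k}\ge k^{-1/2}$. The indicators of a uniform subset are negatively associated [8]. So the probability that every group is hit is at most the product of the individual probabilities, which is at most $(1-k^{-1/2})^k\le e^{-\sqrt k}$. ∎

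## A.5 Proofs for Eigenvalue Bounds (Section 3.3)

### A.5.1 Proof of Corollary 3.7

The lower bound is (1). For the upper bound, take $D$ from Theorem 3.2, with $k\le48K_pp$ and $\kappa=24K_p$.

If $\lambda_{\max}(A)k/n>1/2$, then $1/K_p<96\rho\lambda_{\max}(A)$, and we are done.

Otherwise, let $B=D^{-1/2}AD^{-1/2}$, and choose $i$ to maximize $B_{ii}=1/D_{ii}$. Then $\|B\|\le\lambda_{\max}(A)B_{ii}$. By (8),
$$B_{ii}=\|(I-P_L)e_i\|_B^2+\|P_Le_i\|_B^2\le\kappa+\tfrac12B_{ii}.$$
So $A\succeq D\succeq I/(2\kappa)$, which gives $1/K_p\le48\lambda_{\min}(A)$. ∎

### A.5.2 Proof of Theorem 3.8

For an integer $1\le k<n$, write $t_k=\frac1n\sum_{j>k}\lambda_j$ and $\theta=nt_k/k$.

**Upper bound on $K_p$.** Let $P$ be the spectral projector of $A$ for the eigenvalues above $\theta$. At most $k$ of the eigenvalues $\lambda_j$ with $j>k$ exceed $\theta$, so $P$ has rank at most $2k$. Put
$$D=\lambda_nI,\qquad L=(A/\lambda_n-I)P,\qquad R=(A/\lambda_n-I)(I-P).$$
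By homogeneity, $P_{ii}\le2k/n$ and $R_{ii}\le(k\theta+nt_k)/(n\lambda_n)\le2\bar\kappa_k$. So $A$ is $(2k,3\bar\kappa_k)$-spiked, and Theorem 3.3 applies.

**Lower bound on $K_p$.** Let $W$ be a uniform $(2p-1)$-set, and let $i$ be uniform in $W^c$. Let $C$ be the Schur complement of $A_W$ in $A$, and put $Y=C_{ii}/\lambda_n\ge1$. The $i$-th diagonal entry of $\mathcal H(A,W\cup\{i\})$ is $1/C_{ii}$. Hence $\operatorname{Tr}G_{2p}=2p\,\mathbb E[1/C_{ii}]$.

By (6) and Lemma A.3, $\mu_{\rm rand}A^{-1}\preceq\frac43\operatorname{diag}(G_{2p})$. Take the trace of this inequality against the spectral projector for $\lambda_n$, which has constant diagonal. This gives
$$1/K_p\le\tfrac83\,\mathbb E[1/Y].\tag{11}$$

We claim that for every integer $k\ge1$,
$$\mathbb P(Y\le\bar\kappa_k/4)\le16p/k.\tag{12}$$
If $\bar\kappa_k=1$, the event is empty. Otherwise $k<n$ and $\bar\kappa_k=t_k/\lambda_n$.

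Let $\phi(x)=x/(x+\theta)$. We first check that $\operatorname{Tr}\phi(A)\ge k/2$. If $\lambda_k\ge\theta$, the first $k$ eigenvalues each contribute at least $1/2$. If $\lambda_k<\theta$, the remaining eigenvalues contribute at least $\sum_{j>k}\lambda_j/(2\theta)=k/2$. By homogeneity, every diagonal entry of $\phi(A)$ is at least $k/(2n)$.

Fix $W$, and let $Q=\{l\notin W:C_{ll}\le t_k/4\}$. For every $M\succ0$ we have $(M^{-1})_Q\succeq(M_Q)^{-1}$. Taking $M=A+\theta I$ gives $\phi(A)_Q\preceq\phi(A_Q)$. Also, $A_Q-C_Q$ is positive semi-definite of rank less than $2p$. By Weyl's inequality and the bound $\phi(x)\le\min\{1,x/\theta\}$,
$$\frac{k|Q|}{2n}\le\operatorname{Tr}\phi(A_Q)\le2p+\frac{\operatorname{Tr}C_Q}{\theta}\le2p+\frac{k|Q|}{4n}.$$
So $|Q|\le8pn/k$. Since $|W^c|\ge n/2$, this proves (12).

Finally, let $j_*$ be the first $j\ge0$ with $Y>\bar\kappa_{2^jp}/4$. It exists because $\bar\kappa_k=1$ for $k\ge n$. For $j\ge1$, applying (12) with $k=2^{j-1}p$ gives $\mathbb P(j_*=j)\le32\cdot2^{-j}$. The same bound is trivial for $j=0$. Hence
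$$\mathbb E[1/Y]\le128\sum_{j\ge0}\frac{2^{-j}}{\bar\kappa_{2^jp}}.$$
Substituting into (11) completes the proof. ∎
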